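# An $O(\log^4 k)$-Approximation Algorithm for the $k$-Stage Stochastic Prize-Collecting Steiner Forest Problem with Proportional Costs and Explicit Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-stage stochastic Steiner forest problem, edges are bought over $k$ stages while information about the terminal pairs is gradually revealed. A constant ratio is known for two stages, but the published ratio for $k$ stages is exponential in $k$. We give a randomized $O(\log^4 k)$-approximation algorithm. It assumes that the scenario tree is given explicitly and that the edge costs at each node of this tree are a multiple of one cost vector. The pairs may carry penalties, and pairs and inflation factors may be correlated arbitrarily. With $m$ scenarios, the ratio is also $O((\log\log m)^4)$, whatever the number of stages and the size of the graph.

2020 *Mathematics Subject Classification.* Primary: 90C27, 68W25; Secondary: 90C15.

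*Key words and phrases.* Prize-collecting Steiner forest, multistage stochastic optimization, approximation algorithm, randomized rounding.

## 1. Introduction

The Steiner forest problem asks for a cheapest set of edges connecting given pairs of vertices. It contains the Steiner tree problem, in which all pairs share a root, and it has a primal-dual 2-approximation algorithm [1, 9]. In the prize-collecting version, a pair may be left unconnected at the price of a penalty. This version also admits ratio 2 [2].

Networks are often built before the demand is known. In stochastic optimization with recourse, information arrives in stages, and the planner chooses between buying early and buying later at an inflated price. Sun, Sheng, Sun, Du and Zhang [17] consider the rooted prize-collecting Steiner tree problem with two stages and an explicit list of scenarios. They state a ratio of 3 and ask about more general versions.

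Their model lets every scenario have its own edge costs. In that generality even the two-stage shortest path problem encodes group Steiner tree [16], so no constant ratio is possible unless NP has quasi-polynomial Las Vegas algorithms [14]. We use no result of [17], and we make the standard assumption of *proportional costs*: in each state of information, all edge costs are inflated by one common factor. Table 1 lists guarantees under this assumption.

| Reference | Problem | Stages | Ratio |
|---|---|---|---|
| Gupta, Pál, Ravi and Sinha [13] | rooted tree | 2 | 4 |
| Gupta and Pál [12] | unrooted tree | 2 | 12.6 |
| Gupta and Kumar [10] | forest | 2 | $O(1)$ |
| Hayrapetyan, Swamy and Tardos [15]; also [13] | rooted tree | $k$ | $O(k)$ |
| Gupta and Kumar [11] | forest | $k$ | $2^{O(k)}$ |
| This paper (explicit scenario tree) | prize-collecting forest | $k$ | $O(\log^4 k)$ |

TABLE 1. Approximation guarantees with proportional costs

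Without penalties, random tree embeddings [8] also give a ratio logarithmic in the number of vertices. The multistage algorithms of [11, 13] need only samples from the distribution, whereas we, like [17], need the scenarios explicitly.

A basic question is how much the number of stages costs in the approximation ratio. For covering integer programs it costs essentially nothing [6]. For Steiner forest, the argument of [11] loses a constant factor in every stage. We show that, with proportional costs and explicit scenarios, the total loss is at most polylogarithmic in $k$.

Our approach replaces connectivity by a local requirement: for every terminal $s$ and every scale $r$ up to the distance to its mate, a path of length about $r$ or more, bought in a single stage, must pass within $O(r)$ of $s$. We meet these requirements by rounding a linear program. We then connect any two paths whose distance is at most a constant times the smaller length, a rule in the spirit of the greedy algorithms of [11].

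The last step is the main difficulty. A long path bought late may pass many short paths bought early, and joining them one by one can cost $k$ times its length. Savings from earlier stages cannot pay for this, because inflation is unbounded. We let every stage buy a few random long subgraphs, called relays, which collect nearby paths in advance. A logarithmic potential then shows that each stage pays only $O(\log^2k)$ times the total length of its own paths.

We use the clustering theorem of Bateni, Hajiaghayi and Marx [4] as a black box. We also borrow the Prim–Dijkstra attachment rule [3] and the long-path decomposition [5] in Lemma 3.4, the sampling hierarchy of Thorup and Zwick [18] in Lemma 3.8, and a random radius as in [7] in Lemma 3.11. Counting only locally distinct constraints, as in Lemma 3.7, is related to quasi-uniform sampling [19].

Section 2 defines the problem and gives the algorithm. Section 3 states and proves the main theorem, and Section 4 lists open questions.

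## 2. Multistage stochastic prize-collecting Steiner forest problem

### 2.1. Introduction of the problem

An instance consists of the following data.

- An undirected graph $G$ with nonnegative edge costs $c$.
- A rooted *scenario tree* with at most $m$ leaves and at most $k$ nodes on every root-leaf path, where $k\ge2$ and $m\ge4$. At node $v$, edge $e$ costs $\sigma_vc_e$. The *weight* $w_v>0$ is $\sigma_v$ times the probability of reaching $v$.
- A list of *demands*. Demand $j$ is a pair of distinct terminals $s_j,t_j$, attached to a leaf $v_j$. Its penalty $\pi_j\in[0,\infty]$ is already multiplied by the probability of $v_j$.

We speak of *nodes* of the scenario tree and *vertices* of $G$. We write $u\preceq v$ if $u$ is $v$ or an ancestor of $v$, and $u\prec v$ if also $u\neq v$. A solution buys an edge set $E_v$ at every node $v$. Its cost is
$$\sum_v w_v\,c(E_v)+\sum\Big\{\pi_j:\ s_j \text{ and } t_j\text{ are not connected in }\textstyle\bigcup_{u\preceq v_j}E_u\Big\}.$$
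We assume that the minimum cost $OPT$ is finite. The problem of [17] with proportional costs is the case where $k=2$ and all pairs contain a fixed root.

From now on, demands may also be attached to inner nodes. An instance is *normal* if it has the following properties.

- All weights lie in $[1,m^2]$.
- The graph is connected, all edges cost 1, and distinct terminals are at distance at least 32.
- The graph consists of a *core* with $n$ vertices, which contains the terminals, and a *tail* at each core vertex, which is a pendant path with $2n$ new vertices.

Lemma 3.2 reduces the problem to normal instances, for which we use the notation of Table 2.

| Notation | Meaning |
|---|---|
| $d(\cdot,\cdot)$ | distance in $G$ between vertices or subgraphs |
| $h$ | $\lceil\log_2k\rceil+1$ |
| scale | one of the numbers $1,2,4,\dots$ |
| $\bar n$ | the smallest scale that is at least $n$ |
| piece $K$ | a connected subgraph with an assigned *size* $\lvert K\rvert$, a scale no smaller than its number of edges |
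| $\lVert\mathcal F\rVert$ | total size of a family $\mathcal F$ of pieces |
| ball $(j,s,r)$ | a demand $j$, a terminal $s\in\{s_j,t_j\}$ and a scale $r\le d(s_j,t_j)$ |

TABLE 2. Notation

A piece $K$ placed at node $u$ *$\kappa$-hits* the ball $(j,s,r)$ if
$$u\preceq v_j,\qquad |K|\ge r,\qquad d(s,K)\le\kappa r.$$

We need two special kinds of pieces. A *straight path* is a path $P=(p_1,\dots,p_L)$, where $L=|P|\le\bar n$ is a scale, such that $d(p_a,p_b)\ge\frac45|a-b|$ for all $a,b$. Its *blocks* are the subpaths indexed by the dyadic intervals $\{a2^i+1,\dots,(a+1)2^i\}$. They are again straight paths.

A *ladder* $\Lambda$ consists of a scale $|\Lambda|\le\bar n$ and vertices $p_1,\dots,p_t$ such that $d(p_1,p_i)$ is strictly increasing in $i$ and $\sum_i d(p_i,p_{i+1})\le|\Lambda|$. It becomes a piece when consecutive vertices are joined by shortest paths. For a ball $B=(j,s,r)$, put
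$$a(\Lambda,B)=\tfrac1r\,\#\{i:d(p_i,s)\le3r\}\quad\text{if } r\le|\Lambda|,$$
and $a(\Lambda,B)=0$ otherwise. The counted vertices have distinct integer distances from $p_1$, all in an interval of length $6r$. Hence $a(\Lambda,B)\le7$.

We use the following program and its dual.
$$
\begin{aligned}
\min\ &\sum_{v,\Lambda}w_v|\Lambda|\,x_{v,\Lambda}+\sum_j\pi_j\zeta_j\\
(LP)\quad\text{s.t. }&\sum_{v\preceq v_j}\sum_\Lambda a(\Lambda,B)\,x_{v,\Lambda}+\zeta_j\ge1&&\forall B=(j,s,r),\\
&x,\zeta\ge0.
\end{aligned}
$$
$$
\begin{aligned}
\max\ &\sum_B y_B\\
(DP)\quad\text{s.t. }&\sum_{B=(j,s,r):\,v\preceq v_j}a(\Lambda,B)\,y_B\le w_v|\Lambda|&&\forall v,\Lambda,\\
&\sum_{s,r}y_{(j,s,r)}\le\pi_j&&\forall j,\\
&y\ge0.
\end{aligned}
$$
If $\pi_j=\infty$, we fix $\zeta_j=0$.

For fixed $v$, $|\Lambda|$ and $p_1$, the left side of the first dual constraint is a sum of vertex values over the ladder. It can be maximized by dynamic programming over the last vertex and the length used. The ellipsoid method therefore finds, in polynomial time, an optimal solution of $(LP)$ with polynomial support. We denote its value by $LP$.

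### 2.2. The rounding algorithm

A *fractional cover* of a set of balls assigns weights $x_{v,P}\in[0,1]$ to straight paths at nodes, so that each ball is 4-hit with total weight at least 1. Its cost is $\sum_{v,P}w_v|P|x_{v,P}$. When we construct a cover, the weights of identical paths at a node are added and then truncated at 1.

Step 1 computes a fractional cover. Step 2 samples from it and passes the balls that were missed to a cover of half the expected cost. Step 3 connects the sampled paths. The algorithm uses families of *clusters* $\mathcal F[\xi]$, constructed in Lemma 3.3, which join the members of $\mathcal F$ as far as a budget of $O(\xi\|\mathcal F\|)$ allows.

**Algorithm 1**

**Step 0. (Initialization.)** Make the instance normal by Lemma 3.2. Set $\mathcal K_v:=\emptyset$ for all $v$.

**Step 1. (Constructing a fractional cover.)** Solve $(LP)$. Give up the demands with $\zeta_j\ge1/2$, and let $\mathcal B$ be the set of balls of the other demands. Replace each ladder by the straight paths of Lemma 3.4, each with 14 times the weight of the ladder. Call the result $x$.

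**Step 2. (Selecting paths.)** Put $A=4\ln(812k)$. Repeat the following round while $\mathcal B\ne\emptyset$.

- **Step 2.1.** At each node $u$, create an active *item* of weight $x_{u,P}$ for each $P$ with $x_{u,P}>0$. Suppose that a path $P$ in the support of $x$, at any node, satisfies
$$\sum\big\{\mathrm{wt}(q)\,|q|:\ q\text{ active at }u,\ |q|\le|P|/4,\ d(q,P)\le9|q|\big\}\ge2|P|.$$
Then deactivate the items in this sum, and create at $u$ a new active item $P$ of weight 1, called their *parent*. Continue until no such $P$ exists.
- **Step 2.2.** At each node $u$, select each item $q$, active or not, independently with probability $\min\{1,A\,\mathrm{wt}(q)\}$. Add the selected paths to $\mathcal K_u$. Delete from $\mathcal B$ the balls that they 15-hit.
- **Step 2.3.** Let $x_{v,P}>0$ and $p\in P$. A scale $r\le|P|$ is *heavy* for $p$ if the paths at nodes $u\preceq v$ with size at least $r$ and distance at most $9r$ from $p$ have total $x$-weight at least $1/2$. It is *served* if an item just selected at some $u\preceq v$ has size at least $r$ and distance at most $10r$ from $p$. The vertex $p$ *fails* if some heavy scale is not served. For the next round, replace $P$ at $v$ by its maximal blocks that consist of failing vertices, each with weight $2x_{v,P}$.

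**Step 3. (Connecting the paths.)** Draw $\beta$ uniformly from $[45,90]$. Visit the nodes from the root downward, and buy $E_v$ as follows.

- **Step 3.1.** For each $i=0,\dots,h$, independently with probability $2^{-i}/h$, declare all clusters of $\mathcal K_v[400\cdot2^i]$ to be *relays*. Let $\mathcal F_v$ consist of $\mathcal K_v$ and the relays. Buy all clusters of $\mathcal K_v[400]$ and of $\mathcal F_v[400]$.
- **Step 3.2.** Consider the pairs $K\in\mathcal F_v$, $K'\in\mathcal F_u$ with $u\preceq v$. By the procedure of Lemma 3.8, connect those that satisfy

  (R1) $|K|=|K'|$ and $d(K,K')\le200|K|$.
- **Step 3.3.** Treat the edges already bought at nodes $u\preceq v$ as free. By the 2-approximation algorithm for Steiner forest [1, 9], connect the pairs that satisfy one of the following:

  (R2) $d(K,K')\le\frac{200}{k}\min\{|K|,|K'|\}$;

  (R3) one of the two is a path $q$ selected in Step 2, the other has size at least $|q|$, and $d(K,K')\le\beta|q|$.
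- **Step 3.4.** Join each path of $\mathcal K_v$ by shortest paths to the terminals within distance 15 of it.

## 3. The analysis of the algorithm

**Theorem 3.1.** *Consider the $k$-stage stochastic prize-collecting Steiner forest problem with proportional costs and an explicit scenario tree with at most $m$ leaves. Algorithm 1 runs in expected time polynomial in the input size, and its solution has expected cost*
$$O\big(\min\{\log k,\ \log\log m\}^4\big)\cdot OPT.$$

For a normal instance we prove one inequality for each of Steps 1, 2 and 3:
$$LP\le O(h)\,OPT,\tag{1}$$
$$\mathbb E\sum_vw_v\|\mathcal K_v\|\le O(h)\,LP,\tag{2}$$
$$\mathbb E\big[\,|E_v|\ \big|\ \text{outcome of Step 2}\big]\le O(h^2)\,\|\mathcal K_v\|\quad\text{for every node } v.\tag{3}$$
We begin with the reduction and the subroutines.

**Lemma 3.2.** *In polynomial time and with the loss of a constant factor, the problem reduces to normal instances with at most $\min\{k,2\log_2m+1\}$ stages.*

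*Proof.* Going down the tree, merge a node $v$ into its current parent $u$ whenever $w_v>w_u/2$. The parent keeps its weight and inherits the children and demands of $v$. Moving purchases upward in this way at most doubles their cost. Now weights at least halve along every edge of the tree, and at most $m$ nodes carry demands.

For each integer $i$, take the nodes with weight in $[m^i,m^{i+2})$ and the demands with $w_{v_j}\in[m^i,m^{i+1})$. Each resulting subtree is a separate instance with at most $2\log_2m+1$ stages. To bound the sum of their optima, restrict an optimal solution to each of them. In addition, let every node with demands buy again the edges of its omitted ancestors, whose weights exceed $m$ times its own. Every node occurs in at most two instances, and the additional purchases cost at most the optimum in total. We thus lose a factor 3, and after scaling the weights lie in $[1,m^2]$.

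Next, try every value $\Gamma$ for the largest cost of an edge in an optimal solution, and keep the best result. If no edge of positive cost is needed, it is optimal to buy all free edges at the root. Otherwise $OPT\ge\Gamma>0$. Delete the edges of cost above $\Gamma$, pay for the pairs that become separated, and treat the components separately.

Put $\theta=\Gamma/(|E(G)|\sum_vw_v)$. Replace each edge $e$ by a path of $32(\lfloor c_e/\theta\rfloor+1)$ edges of cost $\theta/32$. The new graph has polynomial size, and the optimum grows by at most $\Gamma$. To translate a solution back, choose one uniformly random edge on each such path, and buy $e$ wherever that edge is bought. This preserves the connections between terminals and does not increase the expected cost. Finally, rescale costs and penalties, and add the tails. Tail edges can be discarded from any solution. □

We use the following result of Bateni, Hajiaghayi and Marx [4, Section 3].

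> Given nonnegative edge lengths and vertex potentials, one can compute in polynomial time a forest $Z$ whose length is at most twice the total potential, with the following property. For every connected subgraph $L$, there is a component of $Z$ such that the vertices of $L$ outside it have total potential at most the length of $L$.

In the arXiv version of [4], the length bound is Lemma 7. For the second property, the vertices whose colors $L$ exhausts have total potential at most the length of $L$, and its other vertices lie in one component by Lemma 8.

**Lemma 3.3.** *Given a family $\mathcal F$ of pieces and an integer $\xi\ge1$, one can compute in polynomial time a family $\mathcal F[\xi]$ of vertex-disjoint pieces, called clusters, with these properties.*

(a) *$\|\mathcal F[\xi]\|\le8\xi\|\mathcal F\|$.*

(b) *Every member of $\mathcal F$ is a subgraph of a cluster. The size of a cluster is at least $\xi$ times the total size of the members in it.*

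(c) *Let $\emptyset\neq Q\subseteq\mathcal F$, and let $L$ be a connected subgraph with at most $\rho$ edges. For some cluster, the members of $Q$ outside it have total size at most $\big(\rho+\sum_{q\in Q}d(q,L)\big)/\xi$.*

*Proof.* Give length zero to the edges of the members of $\mathcal F$. For each member $q$, add potential $\xi|q|$ to one of its vertices, and compute $Z$. The clusters are the components of $Z\cup\bigcup\mathcal F$ that contain a member. Each gets the smallest size allowed by (b) and the definition of a piece. The clusters have at most $3\xi\|\mathcal F\|$ edges in total, which gives (a). For (c), apply the quoted result to the union of $L$, the members of $Q$, and shortest paths from these members to $L$. □

In the next two lemmas, all pieces are placed at the same node.

**Lemma 3.4.** *Given a piece $K$, one can compute in polynomial time straight paths of total size at most $23|K|$ such that, for every $\kappa$, each ball $\kappa$-hit by $K$ is $(\kappa+1)$-hit by one of them.*

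*Proof.* Contracting the tails moves $K$ no farther from any terminal, so assume that $K$ lies in the core. Let $z_0,\dots,z_N$ be a walk through all vertices of $K$, with $N\le2|K|$.

We grow a rooted tree whose vertices are copies of core vertices, and write $D(\cdot)$ for depth. Its root, which is the first current vertex, is a copy of $z_0$. Suppose that the current vertex $a$ is a copy of $z_{i-1}$. Among $a$ and its ancestors, choose $b$ minimizing $D(b)+\frac54d(b,z_i)$. Hang from $b$ a new copy of a shortest path to $z_i$, of length $\delta\ge0$, and make its end $a'$ current.

Comparing $b$ with $a$ gives $D(b)+\frac54\delta\le D(a)+\frac54$, that is,
$$\delta\le4\big(D(a)-D(a')\big)+5.$$
The sum telescopes, so the final tree has at most $5N+1\le11|K|$ vertices.

Let $p$ be the new vertex $\delta'$ steps below $b$, and let $b'$ be an ancestor of $b$. The choice of $b$ gives
$$\tfrac54d(b',p)\ge\tfrac54d(b',z_i)-\tfrac54(\delta-\delta')\ge D(b)-D(b')+\tfrac54\delta'\ge D(p)-D(b').$$
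By induction, every downward path of the tree satisfies the distance condition for straight paths. In particular, it has at most $n$ vertices.

Partition the tree into downward paths by continuing from each inner vertex to a child of greatest height. Extend each path into the tail at its lower end until its number of vertices is a scale. Extend the path of the root, if necessary, to size $\min\{|K|,\bar n\}$. These extensions preserve the distance condition, and the total size is at most $23|K|$.

Suppose that $K$ $\kappa$-hits $(j,s,r)$. Start at a copy of a vertex of $K$ nearest to $s$, and go up $r-1$ steps, stopping early at the root. The path containing the vertex reached has size at least $r$ and is within $(\kappa+1)r$ of $s$. □

**Lemma 3.5.** *For every straight path $P$, there are ladders of total size at most $2|P|$ such that each ball $B$ that is 2-hit by $P$ has $a(\Lambda,B)\ge1/2$ for one of them.*

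*Proof.* We use induction on $L=|P|$. Call $p_i$ a *record* if it is farther from $p_1$ than all earlier vertices are. There are at least $1+d(p_1,p_L)\ge\frac45L$ records, and they form a ladder $\Lambda$ of size $L$.

Call a block *poor* if fewer than half of its vertices are records. The maximal poor blocks are disjoint, so their total size is at most $\frac25L$. Take $\Lambda$ and the ladders that induction gives for these blocks. Their total size is at most $2L$.

If $P$ 2-hits $B=(j,s,r)$, let $I$ be a block of size $r$ containing a vertex of $P$ nearest to $s$. All of $I$ is within $3r$ of $s$. If $I$ is not poor, then $a(\Lambda,B)\ge1/2$. Otherwise a maximal poor block 2-hits $B$, and induction applies. □

**Lemma 3.6.** *Inequality (1) holds.*

*Proof.* Let $(E_v^*)$ be an optimal solution, and regard $E_v^*$ as a family of pieces of size 1. For $i=0,\dots,h$, place each cluster of $E_v^*[2^{i+1}]$ at $v$ with weight $4\cdot2^{-i}$. By Lemma 3.3(a), this costs $O(h)\sum_vw_v|E_v^*|$.

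Let $(j,s,r)$ be a ball of a demand that the optimal solution connects. Let $L$ consist of the first $r$ edges of a connecting path that starts at $s$, and put $Q_v=L\cap E_v^*$. Then $\sum_{v\preceq v_j}|Q_v|\ge r$. The nodes with $|Q_v|\ge r/(2k)$ contribute at least $r/2$ to this sum.

For such a node, let $i\ge0$ be least with $2^i|Q_v|\ge r$. Then $i\le h$ and $2^{-i}\ge|Q_v|/(2r)$. By Lemma 3.3(c), some cluster of $E_v^*[2^{i+1}]$ contains at least $|Q_v|-r/2^{i+1}\ge|Q_v|/2$ edges of $Q_v$. By (b) its size is at least $r$, so it 1-hits the ball. Summing over these nodes, the ball is 1-hit with weight at least 1.

Apply Lemmas 3.4 and 3.5 to every cluster, and double the weights. Set $\zeta_j=1$ for the demands that the optimal solution does not connect. This is a feasible solution of $(LP)$ of cost $O(h)\,OPT$. □

**Lemma 3.7.** *Step 2 takes expected polynomial time, and inequality (2) holds. Afterwards, every ball of a demand that was not given up is 15-hit by a selected path.*

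*Proof.* A ladder at a node $v\preceq v_j$ with $a(\Lambda,B)>0$ 3-hits $B$. Since $a(\Lambda,B)\le7$, each ball of $\mathcal B$ is 3-hit by ladders of weight at least $1/14$. Thus Step 1 gives a fractional cover of cost $O(LP)$. Consider a round that starts with a cover $x$ of cost $X$.

*Cost of the selected paths.* Creating a parent $P$ at $u$ lowers the sum of $\mathrm{wt}(q)|q|$ over the active items of $u$ by at least $|P|$. Hence Step 2.1 ends in polynomial time, and the parents cost at most $X$. All parents are selected. The selected items have expected cost at most $(A+1)X$.

*The new weights cover the remaining balls.* Let $B=(j,s,r)$ remain in $\mathcal B$. Let $u$ be the first node on the path from the root to $v_j$ at which the accumulated weight of paths that 4-hit $B$ reaches $1/2$. The paths that 4-hit $B$ at nodes $v\succeq u$ have weight at least $1/2$.

Let $P$ be one of them, at node $v$. Let $I$ be a block of $P$ of size $r$ containing a vertex nearest to $s$. Each $p\in I$ is within $5r$ of $s$, so $r$ is heavy for $p$. It is not served, since otherwise $B$ would be 15-hit. All vertices of $I$ therefore fail, and a block containing $I$ is kept. This block 4-hits $B$. As the weights are doubled, $B$ is covered.

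*Cost of the new cover.* Fix $v$, a path $P$ with $x_{v,P}>0$, and $p\in P$. For a scale $r\le|P|/4$, let $M_r$ be the weight of the active items at nodes $u\preceq v$ that have size exactly $r$ and distance at most $9r$ from $p$. Put $M(p)=\sum_rM_r$.

Split the scales up to $|P|/4$ into consecutive *runs*, starting from 1 and ending a run as soon as its values $M_r$ sum to at least $1/4$. Each of the at most two remaining scales up to $|P|$ is a run by itself. There are at most $4M(p)+3$ runs.

Take a run that contains a heavy scale. Let $r_0$ be its first heavy scale and $R$ its last scale. The original items at nodes $u\preceq v$ with $|q|\ge r_0$ and $d(p,q)\le9r_0$ have weight at least $1/2$. Those among them that are active and smaller than $R$ have weight less than $1/4$. We claim that selecting any of the others, say $q_0$, serves all scales in $[r_0,R]$.

Let $q_1,q_2,\dots$ be the successive parents of $q_0$. By induction,
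$$d(p,q_{i+1})\le d(p,q_i)+|q_i|+9|q_i|\le19|q_i|\le9|q_{i+1}|.$$
A parent in this chain of size less than $R$ is inactive, since otherwise its weight 1 would have ended the run earlier. The chain therefore reaches size at least $R$. For $r\in[r_0,R]$, take the first $q_i$ with $|q_i|\ge r$. If $i=0$, it is within $9r$ of $p$. If $i>0$, it is within $19|q_{i-1}|\le10r$ of $p$. This proves the claim, and so
$$\Pr[p\text{ fails}]\le(4M(p)+3)\,e^{-A/4}.$$

Since $P$ is straight, at most $\frac54\cdot19|q|+1\le25|q|$ of its vertices are within $9|q|$ of an item $q$. The stopping condition of Step 2.1, applied at each $u\preceq v$, gives $\sum_{p\in P}M(p)\le50k|P|$. The expected number of failing vertices of $P$ is thus at most $203k|P|e^{-A/4}=|P|/4$. The new cover has expected cost at most $X/2$.

Summing over the rounds gives (2). A cover of a nonempty set costs at least 1, so the expected number of rounds is logarithmic in the initial cost. All paths that ever occur are blocks of the initial paths, so each round takes polynomial time. □

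We turn to inequality (3). From now on the families $\mathcal K_v$ are fixed.

**Lemma 3.8.** *Requirement (R1) can be met by buying, in expectation, $O(\|\mathcal F_v\|)$ edges at each node $v$.*

*Proof.* Treat the pieces of each size $\rho$ separately. On them, $\hat d=d+\rho$ satisfies the triangle inequality. Order the pieces of each node arbitrarily. The *predecessors* of a piece are the pieces of the proper ancestors of its node and the earlier pieces of its own node. They are linearly ordered, starting at the root.

Give each piece an independent rank with $\Pr[\text{rank}\ge i]=8^{-i}$ for $i\ge0$, and put $R_i=201\rho\cdot4^i$. For each $i$ up to its rank, a piece $K$ buys shortest paths as follows.

1. It scans, in order, its predecessors of rank at least $i$ within $\hat d$-distance $R_i$. It joins each of them, and stops after the first one of rank greater than $i$.
2. It joins one predecessor of rank greater than $i$ within $\hat d$-distance $2R_i$, if there is one.

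A scan joins at most 8 pieces in expectation. The expected cost for $K$ is therefore at most $\sum_i8^{-i}\cdot10R_i=O(\rho)$.

We show by downward induction on $i$ that $K$ is connected to a predecessor $K'$ whenever both have rank at least $i$ and $\hat d(K,K')\le R_i$. This is vacuous above the largest rank. If the scan of $K$ does not reach $K'$, it stops at a predecessor $Y$ of $K'$ of rank greater than $i$. Since $\hat d(Y,K')\le2R_i$, the piece $K'$ has joined some $Y'$ of rank greater than $i$ with $\hat d(Y',K')\le2R_i$. Then $\hat d(Y,Y')\le R_{i+1}$, so $Y$ and $Y'$ are equal or connected. The case $i=0$ is (R1). □

**Lemma 3.9.** *Let $Q\subseteq\mathcal F$ have at most one member in each cluster of $\mathcal F[400]$. Let $L$ be a connected subgraph with at most $\rho$ edges, and suppose that $d(q,L)\le200\min\{|q|,\rho\}$ for all $q\in Q$. Then $\sum_{q\in Q}\min\{|q|,\rho\}\le3\rho$.*

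*Proof.* Let $S$ be the sum. The cluster given by Lemma 3.3(c) contributes at most $\rho$ to it. Hence $S-\rho\le(\rho+200S)/400$, which gives $S\le3\rho$. □

The next lemma contains the potential argument. All intervals in it are dyadic subintervals of $\{1,\dots,N\}$, where $N$ is a scale.

**Lemma 3.10.** *Assign an integer $\nu_I\ge0$ to each interval $I$, and a point $f_I\in I$ to each interval with $\nu_I\ge1$. Let $b\ge1$ be an integer such that*
$$g(J):=1+\frac1{|J|}\sum_{I\subseteq J}\nu_I|I|\le2^b\quad\text{for all }J.$$
*Then for every $H>0$,*
$$\sum_{I:\,\nu_I\ge1}\ \sum_{J:\,f_I\in J\subseteq I}|J|\exp\Big(-\frac{|J|\,g(J)}{H|I|}\Big)\le(4H+2+12b)\,bN.$$

*Proof.* Fix $I$ with $\nu_I\ge1$. The inner sum has one term for each scale up to $|I|$. Since $\sum_{i\ge0}2^ie^{-2^i/T}\le2T$ for $T>0$, the terms with $g(J)\ge g(I)/2$ sum to at most $4H|I|/g(I)$. The terms with $|J|\le2^{-b}|I|$ sum to at most $2|I|/g(I)$. Let $\lambda_I$ be the largest length $|J|$ among the remaining terms, or 0 if there are none. The inner sum is at most
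$$(4H+2)\frac{|I|}{g(I)}+2\lambda_I.\tag{4}$$

If any interval $I$ is partitioned into proper subintervals $J$, then $\sum_J|J|g(J)\le|I|(g(I)-\nu_I)$. Moreover $\ln\tau\le\tau-1$ for all $\tau>0$, and $\ln\tau\le\tau-1-\frac16$ for $\tau\le\frac12$. Taking $\tau=g(J)/g(I)$ gives
$$|I|\ln g(I)-\sum_J|J|\ln g(J)\ \ge\ \frac{\nu_I|I|}{g(I)}+\frac16\sum_{J:\,g(J)\le g(I)/2}|J|.\tag{5}$$
In particular, refining a partition never increases the nonnegative quantity $\sum_J|J|\ln g(J)$.

Let $\Psi_t(I)$ be this quantity for the partition of $I$ into $2^t$ equal parts, and let it be 0 if $2^t>|I|$. Then $\Psi_0(I)\ge\Psi_t(I)$ for every $I$. If $\nu_I\ge1$, we have
$$\Psi_0(I)-\Psi_1(I)\ge\frac{|I|}{g(I)},\qquad\Psi_0(I)-\Psi_b(I)\ge\frac{\lambda_I}6.\tag{6}$$
The first inequality follows from (5), or from $g(I)\ge2$ when $|I|=1$. For the second, if $\lambda_I>0$, apply (5) to the partition into parts of length $\lambda_I$ and then refine.

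Put $\Phi_i=\sum_{|I|=2^i}|I|\ln g(I)\in[0,bN]$, with $\Phi_i=0$ for $i<0$. Summing over all intervals,
$$\sum_I\big(\Psi_0(I)-\Psi_t(I)\big)=\sum_{i=0}^{\log_2N}(\Phi_i-\Phi_{i-t})\le t\,bN.$$
Using this for $t=1$ and $t=b$, together with (4) and (6), proves the lemma. □

**Lemma 3.11.** *Fix a node $v$ and a piece $K$. Consider the paths $q\in\mathcal K_u$, $u\prec v$, with $|q|\le|K|$ and $d(q,K)\le\beta|q|$. They can all be connected to $K$ by adding an expected number of $O(h^2|K|)$ edges to $K\cup\bigcup_{u\prec v}E_u$.*

*Proof.* Put $N=2|K|$. Let $z_1,\dots,z_N$ be a walk in $K$ that visits all its vertices, where consecutive entries may coincide.

*Representatives.* For each $u\prec v$ and each cluster of $\mathcal K_u[400]$, consider the members $q$ with $|q|\le|K|$ and $d(q,K)\le90|q|$. If there are any, choose as *representative* one that minimizes $d(q,K)/|q|$. Its *foot* is an index $f$ with $d(q,z_f)=d(q,K)$. Let $I_q$ be the dyadic interval of length $|q|$ that contains the foot.

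Let $\nu_I$ be the number of representatives with $I_q=I$. If $\nu_I\ge1$, let $q_I$ be one of them nearest to $K$, and let $f_I$ be its foot. None of these choices depends on the randomness of Step 3.

Let $\mu_u(J)$ be the total size of the representatives from $u$ with $I_q\subseteq J$. Lemma 3.9, applied to the part of the walk indexed by $J$, gives $\mu_u(J)\le3|J|$. The function $g$ of Lemma 3.10 therefore satisfies
$$g(J)=1+\sum_{u\prec v}\frac{\mu_u(J)}{|J|}\le1+3k\le2^{h+1}.$$

*The added edges.* For each $I$ with $\nu_I\ge1$, let $Y_I$ be a piece of $\bigcup_{u\prec v}\mathcal F_u$ of size at least $|I|$ that is nearest to $z_{f_I}$. Let $\Delta_I$ be its distance from $z_{f_I}$. Since $q_I$ is a candidate, $\Delta_I\le90|I|$. Join $Y_I$ to $K$ with at most $\Delta_I$ edges. If
$$d(q_I,K)\le\beta|I|<d(q_I,Y_I),\tag{7}$$
also join $q_I$ to $K$, with at most $90|I|$ edges.

We have $d(q_I,Y_I)\le d(q_I,K)+\Delta_I$, and $\beta$ is independent of the relays. Given the relays, (7) therefore has probability at most $\Delta_I/(45|I|)$. The expected number of added edges is at most $3\sum_I\mathbb E\Delta_I$.

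These edges suffice. Let $q'$ be a path as in the statement, let $q$ represent its cluster, and put $I=I_q$. The cluster was bought, so $q'$ is connected to $q$. Since $d(q,q_I)\le181|I|$, requirement (R1) connects $q$ to $q_I$. Our choices give $d(q_I,K)\le d(q,K)\le\beta|I|$. Hence either (7) holds, or (R3) has already connected $q_I$ to $Y_I$.

*The distances $\Delta_I$.* Fix a dyadic interval $J$ with $f_I\in J\subseteq I$. Take $u\prec v$ with $\mu:=\mu_u(J)\ge|I|/k$, and let $i\ge0$ be least with $2^i\mu\ge|I|$. Then $i\le h$. Also $2^{-i}\ge\mu/(3|I|)$, where for $i=0$ we use $\mu\le3|J|$.

Apply Lemma 3.3(c) to the representatives counted by $\mu$ and to the part of the walk indexed by $J$. Outside some cluster of $\mathcal K_u[400\cdot2^i]$, their total size is at most
$$\frac{|J|+90\mu}{400\cdot2^i}\le\frac\mu2.$$
This cluster has size at least $200\cdot2^i\mu\ge|I|$. It contains one of these representatives, so it is within $91|J|$ of $z_{f_I}$. It is a relay with probability at least $\mu/(3h|I|)$, independently for different nodes $u$.

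The nodes with $\mu_u(J)<|I|/k$ contribute at most $|I|$ to $\sum_u\mu_u(J)=|J|g(J)-|J|$. Hence
$$\Pr\big[\Delta_I>91|J|\big]\le\exp\Big(-\frac{|J|g(J)-2|I|}{3h|I|}\Big)\le2\exp\Big(-\frac{|J|g(J)}{3h|I|}\Big).$$
Since $\Delta_I\le90|I|$, we also have
$$\mathbb E\Delta_I\le91+91\sum_{J:\,f_I\in J\subseteq I}|J|\Pr\big[\Delta_I>91|J|\big].$$
There are fewer than $2N$ intervals. Lemma 3.10, with $H=3h$ and $b=h+1$, now gives $\sum_I\mathbb E\Delta_I=O(h^2N)$. □

**Lemma 3.12.** *Inequality (3) holds.*

*Proof.* By Lemma 3.3(a),
$$\mathbb E\|\mathcal F_v\|\le\|\mathcal K_v\|+\sum_{i=0}^h\frac{2^{-i}}h\cdot3200\cdot2^i\|\mathcal K_v\|=O(\|\mathcal K_v\|).$$
Condition on $\mathcal F_v$, which is independent of $\beta$ and of the choices at the proper ancestors of $v$. It suffices to bound the expected number of edges bought at $v$ by $O(h^2\|\mathcal F_v\|)$.

Steps 3.1 and 3.2 buy $O(\|\mathcal F_v\|)$ edges in expectation, by Lemmas 3.3 and 3.8. These include all pieces of $\mathcal F_v$. A vertex is within distance 15 of at most one terminal, so Step 3.4 buys at most $15\|\mathcal K_v\|$ edges. For Step 3.3, it suffices to exhibit a cheap solution. There are four kinds of pairs.

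*Both pieces belong to $\mathcal F_v$.* Take a spanning forest of the required pairs and root its trees. Each piece $K$ joins its parent with at most $200|K|$ edges.

*A piece $K\in\mathcal F_v$ has earlier partners under (R2).* For each $u\prec v$, choose one partner in each cluster of $\mathcal F_u[400]$ that contains one. By Lemma 3.9, joining these to $K$ takes at most $600|K|/k$ edges. The total over all $u$ is at most $600|K|$.

*A path $q\in\mathcal K_v$ has earlier partners of size at least $|q|$ under (R3).* Any two partners are within $181|q|$ of each other. Those of equal size are already connected by (R1), and those of size at least $k|q|$ are already connected by (R2). The partners thus lie in at most $h$ components, and $90h|q|$ edges suffice.

*A piece $K\in\mathcal F_v$ has earlier selected paths of size at most $|K|$ as partners under (R3).* By Lemma 3.11, $O(h^2|K|)$ edges suffice in expectation. □

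**Proof of Theorem 3.1.** Consider a normal instance and a demand $j$ that was not given up. By Lemma 3.7, each ball $(j,s,r)$ is 15-hit by a selected path $P_{s,r}$. All these paths lie at nodes $u\preceq v_j$.

Step 3.4 joins $s$ to $P_{s,1}$. The paths $P_{s,r}$ and $P_{s,2r}$ have size at least $r$ and are within $45r$ of each other, so (R3) connects them. Let $R$ be the largest scale with $R\le d(s_j,t_j)$. The paths $P_{s_j,R}$ and $P_{t_j,R}$ are within $32R$ of each other, so (R3) connects them too. Hence $s_j$ and $t_j$ are connected in $\bigcup_{u\preceq v_j}E_u$.

The demands that were given up have total penalty at most $2LP$. By (1), (2) and (3), the expected cost is at most
$$2LP+O(h^2)\,\mathbb E\sum_vw_v\|\mathcal K_v\|\le O(h^3)\,LP\le O(h^4)\,OPT.$$
Every step takes expected polynomial time. By Lemma 3.2, we may take $h=O(\min\{\log k,\log\log m\})$. □

## 4. Conclusion

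With proportional costs and an explicit scenario tree, the $k$-stage stochastic prize-collecting Steiner forest problem has a randomized $O(\log^4k)$-approximation algorithm. One logarithm comes from the linear program, one from selecting paths, and two from connecting them.

We have not proved a ratio independent of $k$ for Steiner forest, and we know no lower bound that grows with $k$. It also remains to extend the guarantee to distributions given only by samples, the direction raised in [17]. Step 3 at a node uses only that node and its ancestors, so such an extension has to address Steps 0 to 2.
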